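# When Wrong Models Average to the Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of model averaging usually takes for granted that no weighted average of misspecified models is exactly right. We ask when this is so. For a general convex loss, the answer is governed by a tangent-line inequality in one variable. In logistic regression, given the distribution of the true log-odds, wrong models can average to the truth for some design if and only if the log-odds exceed $1+W(1/e)\approx1.2785$ in absolute value with positive probability. The same constant is the exact boundary for consistency of the cross-validation weights. Beyond it, we derive a limit distribution for the weights and show that the correct model can receive weight zero with probability arbitrarily close to one. When the inequality holds with a margin, we prove weight consistency for an arbitrary collection of $K$ candidates, provided the excess risk of every wrong model dominates both the fitting error and $(\log K/n)^{1/3}$. The cube root is sharp. Below it, even for least squares, cross-validation can select the correct model while giving it no weight in the average.

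**Keywords:** cross-validation, logistic regression, model averaging, pseudo-true value, weight consistency.

## 1 Introduction

Model averaging predicts with a weighted combination of fitted models. Frequentist versions choose the weights by minimizing an estimate of risk, such as a Mallows or cross-validation criterion (Hansen, 2007; Hansen and Racine, 2012; Ando and Li, 2014). Two guarantees are customary. If all candidates are wrong, the weights are asymptotically optimal for prediction. If some candidate is correct, the weights concentrate on the correct ones.

Recent work has carried both guarantees to general models and losses. Zhang and Liu (2023) and Gu et al. (2025) proved weight consistency under a lower bound on the risk of all averages of wrong models; see also Yu et al. (2025). Wan, Fang and Jiang (2025), hereafter WFJ, allowed penalized candidates and exponentially many models. Their optimality theorem requires the approximation error $\xi$ of the best average to dominate the fitting error. They note that this forces all candidates to be wrong. Their consistency theorem concerns a collection of nested and disjoint models and involves a compatibility factor. Yu et al. (2026) gave further non-asymptotic risk bounds for penalized candidates. However, these results leave open the converse of WFJ's remark: **if every candidate is wrong, must every average of them be wrong?**

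For squared loss the answer is yes. Restricted least squares coefficients lie on an ellipsoid through the unrestricted one (Leamer, 1978), so the latter is not a proper average of the former. Related geometry shows that averages of calibrated forecasts are uncalibrated (Ranjan and Gneiting, 2010; Satopää and Ungar, 2015). Cui and Yang (2026) compared the averaging and selection oracles for non-nested least squares models. Exact recovery by mixtures of predictive distributions has also been discussed (Javeed et al., 2026), but the components there need not be best fits within submodels. We know of no earlier answer for a general loss.

In this paper we answer the question and work out its consequences for cross-validation. The contributions are as follows.

1. We give a criterion involving only the loss and the distribution of the true linear index. When it holds, wrong models never average to the truth, whatever the covariates and candidates. When it is violated, two one-variable models suffice for a suitable design. We compute the exact thresholds for logistic and median regression.

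2. We show that the same criterion decides weight consistency. When it is violated, we exhibit designs in which the weight on wrong models does not vanish, and we find its limit distribution.

3. We determine how wrong the individual candidates must be for their weight to vanish.
   - We give a non-asymptotic upper bound for arbitrary overlapping candidates. It needs no compatibility factor and no assumption on the risk of averages.
   - We show that the resulting separation rate $(\log K/n)^{1/3}$ cannot be improved. In the same examples, selection succeeds once the separation dominates $\log K/n$.

Section 2 sets up the problem and gives an example. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** Let $[N]=\{1,\dots,N\}$, and let $\wedge$ and $\vee$ denote minimum and maximum. We write $a_n\ll b_n$ for $a_n=o(b_n)$. The Euclidean and sub-gaussian norms are $\|\cdot\|_2$ and $\|\cdot\|_{\psi_2}$, and $e_k$ is a coordinate vector. We put $\sigma(t)=1/(1+e^{-t})$, and $W$ is the Lambert function. Primes on $L$ denote derivatives in its second argument. Positive constants $c,C$ may vary between occurrences but do not depend on $n$, $p$ or $K$.

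## 2 Model Averaging with a General Loss

We observe $n$ independent copies of $(Y,X)$, where $X\in\mathbb R^p$ and
$$Y=g(T,\varepsilon),\qquad T=\langle\beta^*,X\rangle,$$
with $\varepsilon$ independent of $X$. The function $g$, the law of $\varepsilon$ and a loss $L(y,\mu)$, convex in $\mu$, are fixed.

A *design* consists of $p$, $\beta^*$ and a law of $X$ for which $\Sigma=\mathbb EXX^\top$ is finite and nonsingular. We call the law of $T$ the *index law* and write $\|b\|=(b^\top\Sigma b)^{1/2}$. An unobserved part of the index, which WFJ allow, can be counted as one more covariate that no candidate uses.

### 2.1 Pseudo-True Values and Weights

Define the conditional excess risk, its score and its curvature by
$$\ell(t,\mu)=\mathbb E\{L(g(t,\varepsilon),\mu)-L(g(t,\varepsilon),t)\},\qquad \psi=\partial_\mu\ell,\qquad h(t)=\partial_\mu\psi(t,t).$$

**Assumption 1.** The function $\ell$ is finite and twice differentiable in $\mu$, with $\psi(t,t)=0$. The derivative $\partial_\mu\psi$ is jointly continuous and takes values in $(0,L_u]$.

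Assumption 1 is in force throughout. It covers least squares and logistic regression. It also covers quantile regression with a bounded, continuous, positive error density.

The excess risk $\mathcal E(b)=\mathbb E\ell(T,\langle b,X\rangle)$ is differentiable and strictly convex. It is minimized at $\beta^*$, where its Hessian is $H=\mathbb E\{h(T)XX^\top\}$. For arbitrary non-random sets $\mathcal A_1,\dots,\mathcal A_K\subseteq[p]$, the pseudo-true values
$$\beta^*_{(k)}=\operatorname*{arg\,min}_{\operatorname{supp}(b)\subseteq\mathcal A_k}\mathcal E(b)$$
therefore exist and are unique. The empty set gives the zero vector.

Put $B^*=(\beta^*_{(1)},\dots,\beta^*_{(K)})$, $M_k=\langle\beta^*_{(k)},X\rangle$ and $\delta_k=\mathcal E(\beta^*_{(k)})$. Model $k$ is *correct* if $\delta_k=0$ and *wrong* otherwise. With $\mathcal W^K$ the probability simplex, let
$$\delta=\min_{k\text{ wrong}}\delta_k,\qquad \xi=\min_{w\in\mathcal W^K}\mathcal E(B^*w).$$

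The weights are chosen as in WFJ. Fix $J\ge2$ and divide the sample into equal folds $\mathcal I_1,\dots,\mathcal I_J$. Let the columns of $\hat B^{[-m]}$ be the candidate estimators $\hat\beta^{[-m]}_{(k)}$ computed without fold $m$. Then $\hat w$ is any minimizer over $\mathcal W^K$ of
$$CV(w)=\sum_{m=1}^J\sum_{i\in\mathcal I_m}L\big(Y_i,\langle\hat B^{[-m]}w,X_i\rangle\big).$$
We write $\hat\alpha=\sum_{k\text{ wrong}}\hat w_k$. *Weight consistency* means that $\hat\alpha\to0$ in probability.

### 2.2 A Four-Point Example

Consider logistic regression with $\beta^*=(a,a)^\top$, $a>0$, and $X$ uniform on $\{\pm(1,3),\pm(3,1)\}$. The covariates are centered and have correlation $0.6$. Both one-variable models are wrong. Their common pseudo-true slope $b$ solves
$$\sigma(b)+3\sigma(3b)-4\sigma(4a)=0 .$$
The left side increases in $b$. At $b=2a$, with $z=e^{2a}$, it equals
$$-\frac{z(z-1)(z^2-4z+1)}{(1+z^2)(1+z^3)} .$$
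Hence for $a=a_0:=\frac12\log(2+\sqrt3)\approx0.658$,
$$\beta^*=\tfrac12\beta^*_{(1)}+\tfrac12\beta^*_{(2)} .$$
All candidates are wrong, yet $\xi=0$.

For every $a>a_0$ we have $b>2a$, so $\beta^*$ lies strictly inside the triangle with vertices $0,\beta^*_{(1)},\beta^*_{(2)}$. By symmetry, adding an intercept to each candidate changes none of these values.

## 3 Theoretical Results

The results rest on the function
$$D(t,\mu)=\mu\,\psi(t,\mu)-t\,h(t)(\mu-t).$$
This is the height of the graph of $\mu\mapsto\mu\psi(t,\mu)$ above its tangent at $\mu=t$. We call an index value $t$ *safe* if $D(t,\mu)>0$ for all $\mu\ne t$. We call it *unsafe* if $D(t,\mu)<0$ for some $\mu$. Its *margin* is
$$\gamma(t)=\inf_{\mu\ne t}\frac{D(t,\mu)}{\ell(t,\mu)} .$$

### 3.1 No Candidate Model Is Correct

#### 3.1.1 Exact Recovery

**Theorem 1.**

1. *For every design, every candidate collection and every $w\in\mathcal W^K$,*
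$$\beta^{*\top}H(\beta^*-B^*w)=\sum_{k=1}^Kw_k\,\mathbb ED(T,M_k).\tag{1}$$
*If $T$ is safe almost surely, then $B^*w=\beta^*$ only when $w$ is supported on correct models.*

2. *Let $\pi$ be a law with finite second moment that gives positive probability to unsafe values. For every sufficiently small $\kappa\ge0$, there is a design with $p=2$, index law $\pi$ and $\|X\|_2\le C(1+|T|)$, in which the models $\{1\}$ and $\{2\}$ are wrong and*
$$\beta^*=w_1\beta^*_{(1)}+w_2\beta^*_{(2)},\qquad w_1,w_2>0,\qquad w_1+w_2=\frac1{1+\kappa}.$$

With $\kappa=0$, two wrong models average to the truth. With $\kappa>0$, the truth is interior to the triangle formed with the empty model. Part 2 keeps the joint law of $(T,Y)$ as prescribed, and therefore keeps the Bayes risk.

The next proposition evaluates the criterion for standard losses.

**Proposition 1.**

1. *In logistic regression, $\gamma(t)=1-|t|\sigma(|t|)$. The value $t$ is safe if $|t|\le t_0:=1+W(1/e)\approx1.2785$, and unsafe otherwise.*
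2. *In a location model, where $\psi(t,\mu)=\psi_0(\mu-t)$, there are no unsafe values if and only if $\psi_0$ is linear. In that case $\gamma\equiv2$.*
3. *In median regression with a positive, symmetric, log-concave error density $f$, the value $t$ is safe if $|t|\le1/\{2f(0)\}$, and unsafe otherwise.*

Thus, in logistic regression, exact recovery by wrong models is ruled out for all designs precisely when $\mathbb P(Y=1\mid X)$ lies almost surely in
$$[1-1/t_0,\ 1/t_0]\approx[0.218,\,0.782].$$
Among location models, only a quadratic risk rules it out at every signal strength.

#### 3.1.2 Approximation Error

A quantitative version needs two more assumptions.

**Assumption 2.** For all $b$, $\|\langle b,X\rangle\|_{\psi_2}\le K_x\|b\|$. Moreover, $\|\beta^*\|\le K_\beta$ and $\max_k\|\beta^*_{(k)}\|\le K_\beta$.

**Assumption 3.** At least one of the following is true.

1. $\gamma(T)\ge\gamma_0$ almost surely, for a constant $\gamma_0>0$.
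2. $X$ is centered Gaussian, and $\psi(t,\mu)$ has the form $\phi(\mu)-\phi(t)$ or $\psi_0(\mu-t)$.

Assumption 2 parallels the tail and boundedness conditions of WFJ, but places no bound on the eigenvalues of $\Sigma$. Assumption 3 always holds for least squares. For logistic regression it holds if $|T|\le t_1$ for some $t_1<t_0$. It also holds for centered Gaussian covariates, whose special role under misspecification is familiar from Li and Duan (1989).

**Proposition 2.** *Under Assumptions 1 to 3, every $w\in\mathcal W^K$ satisfies*
$$\sum_kw_k\delta_k\le C\|B^*w-\beta^*\|\qquad\text{and}\qquad\mathcal E(B^*w)\ge c\Big(\sum_kw_k\delta_k\Big)^2 .$$
*In particular, if all candidates are wrong, then $c\delta^2\le\xi\le\delta$.*

So averaging can at best square the approximation error, however many models are used. WFJ's Assumption 6 asks that their fitting error $T_{n,q}$ be $o(\xi)$. It now follows from $T_{n,q}\ll\delta^2$, a condition on single models. The proposition also shows that logistic simulations with centered Gaussian covariates cannot display the phenomenon of Section 2.2.

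### 3.2 Some Candidate Model Is Correct

Suppose now that a correct model competes with a correct average of wrong models. This cannot happen in the setting of WFJ's Theorem 4, where one relevant covariate is missing from every wrong model. It can happen when all subsets are candidates.

#### 3.2.1 Limit Distribution

**Assumption 4.** The loss is twice continuously differentiable in $\mu$, with $L''\le L_u$ and $\inf_{y,\,|\mu|\le r}L''(y,\mu)>0$ for every $r$. For every $t$, the variable $L'(g(t,\varepsilon),t)$ is not almost surely zero and has sub-gaussian norm at most $K_y$.

This is close to Assumption 1 of WFJ, together with a noise condition. It holds for logistic regression, and for least squares with nondegenerate sub-gaussian errors.

Fix a design with $p=2$ and $\mathbb E\|X\|_2^4<\infty$. Take all four subsets as candidates and fit them without a penalty. Label the full model $0$ and the one-variable models $1$ and $2$. With $X^{(k)}$ the $k$-th covariate, their influence functions are
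$$\varphi_0=-H^{-1}L'(Y,T)X,\qquad\varphi_k=-\frac{L'(Y,M_k)X^{(k)}}{\mathbb E\{L''(Y,M_k)(X^{(k)})^2\}}\,e_k\quad(k=1,2).$$

**Theorem 2.** *Let Assumptions 1 and 4 hold. Suppose that $\beta^*=\bar w_1\beta^*_{(1)}+\bar w_2\beta^*_{(2)}$ is interior to the triangle with vertices $0,\beta^*_{(1)},\beta^*_{(2)}$. Let $(G_m,U_m)$, $m\in[J-1]$, be independent centered Gaussian vectors with the covariance of*
$$\big(H^{1/2}\varphi_0,\ H^{1/2}(\varphi_0-\bar w_1\varphi_1-\bar w_2\varphi_2)\big),\tag{2}$$
*and put*
$$\Lambda=J\,\frac{\sum_m\langle G_m,U_m\rangle}{\sum_m\|U_m\|_2^2}.$$

1. *$\hat\alpha$ converges in distribution to $(\Lambda\vee0)\wedge1$, and $\mathbb P(\Lambda>0)>0$.*
2. *$\liminf_n\mathbb P(\hat\alpha=1)\ge\mathbb P(\Lambda>1)$.*
3. *In logistic regression there are such designs, with bounded covariates, for which $\mathbb P(\Lambda>1)$ is arbitrarily close to one.*

Cross-validation is known to retain overfitted models (Shao, 1993), and weights shared among correct models can have random limits (Zhang and Liu, 2019). Here the weight goes to models that omit relevant covariates and whose excess risks are fixed positive numbers. Prediction remains consistent, but the weights do not identify the correct model. The theorem applies to the example of Section 2.2 for every $a>a_0$.

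**Corollary 1.** *Let Assumptions 1 and 4 hold, and let $\pi$ have a finite fourth moment. Consider unpenalized fits, all fixed designs with index law $\pi$ and $\mathbb E\|X\|_2^4<\infty$, and all candidate collections containing a correct model.*

*Weight consistency holds in all these cases if $\pi$-almost every value is safe. It fails in some case if unsafe values have positive probability. For logistic regression, it holds in all cases if and only if $\pi([-t_0,t_0])=1$.*

#### 3.2.2 Upper Bound

We return to the high-dimensional setting, with arbitrary candidate sets and any fitting method. For $\tau\in(0,1]$, define the event
$$\mathcal B_\tau=\Big\{\max_{k,m}\|\hat\beta^{[-m]}_{(k)}-\beta^*_{(k)}\|\le\tau\Big\}.$$
Under Assumptions 2 and 3 of WFJ, it has high probability for $\tau$ of order $T_{n,q}$.

**Theorem 3.** *Let Assumptions 1 to 4 hold, with at least one correct and one wrong candidate. Let $x\ge1$ and suppose $\lambda=\sqrt{\{\log(2K)+x\}/n}\le1$. With probability at least $\mathbb P(\mathcal B_\tau)-3Je^{-x}$,*
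$$\sum_k\hat w_k\delta_k\le C(\tau+\lambda^{2/3})\qquad\text{and}\qquad\hat\alpha\le C\Big(\frac\tau\delta+\frac\lambda{\delta^{3/2}}\Big).$$

If $\mathbb P(\mathcal B_\tau)\to1$, the weights are therefore consistent whenever
$$\delta\gg\tau+(\log K/n)^{1/3}.$$
When $\delta$ is bounded below, the bound has the order $T_{n,q}$ obtained by WFJ, now for arbitrary overlapping candidates. By Theorem 2, Assumption 3 cannot simply be dropped.

#### 3.2.3 Lower Bound

The cube root is much larger than the separation needed for selection. We show that it is necessary, using squared loss and least squares fits. All variables $\varepsilon,V,V_j,Z_k$ below are independent standard normal, and model $0$ is the only correct candidate.

- **Design I.** Let $Y=V+\varepsilon$. Model $0$ uses $V$, and model $k\in[K]$ uses the single covariate $V+\theta Z_k$, where $0<\theta\le1$. Here $\delta\asymp\theta^2$.
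- **Design II.** Let $Y=s^{-1/2}\sum_{j\le s}V_j+\varepsilon$. Model $0$ uses $V_1,\dots,V_s$, and model $k\in[s]$ replaces $V_k$ by $V_k+Z_k$. Here $\delta\asymp1/s$.

**Theorem 4.** *There is $c_0>0$, depending only on $J$, with the following property. In Design I, suppose that $K\ge\sqrt n$, $\log K\ll n$ and*
$$\frac{\log K}n\ll\theta^2\le c_0\Big(\frac{\log K}n\Big)^{1/3}.$$
*In Design II, suppose that*
$$(n\log n)^{1/3}\ll s\ll(n/\log n)^{1/2}.$$
*In either case, with probability tending to one, model $0$ has strictly smaller cross-validation error than every other single model, and yet $\hat w_0=0$.*

In Design I one may take $\tau\asymp\sqrt{\log K/n}$. Theorem 3 then gives $\hat w_0\to1$ as soon as $\theta^2\gg(\log K/n)^{1/3}$, so the two bounds match, including the logarithm. The equal-weight average of the wrong models in this design has excess risk $O(\delta^2+\delta/K)$. Hence the square in Proposition 2 is also sharp.

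Design II shows that collinearity is not the cause, since the eigenvalues of $\Sigma$ are $(3\pm\sqrt5)/2$. Theorem 3 gives $\hat w_0\to1$ there when $s\ll(n/\log n)^{1/3}$. The correct model thus loses its weight at about $n^{1/3}$ variables, although each variable then has a $t$-statistic of about $n^{1/3}$.

## 4 Concluding Remark

Whether an average of wrong models can be right is governed by the sign of $D$ on the range of the true index. The same sign decides whether cross-validation weights identify a correct model in every fixed design. With many candidates, identification can also require a separation of order $(\log K/n)^{1/3}$.

Theorem 1 does not settle index values that are neither safe nor unsafe, although there are none for least squares or for the logistic and median models above. We do not claim that the term $\tau/\delta$ in Theorem 3 is sharp, and a logarithmic gap remains in Design II. Candidate sets chosen from the same data are not covered.

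# Appendix

Appendices A and B prove the propositions and theorems. Appendix C states two lemmas, which are proved in Appendix D.

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

*Part 1.* Here $\psi(t,\mu)=\sigma(\mu)-\sigma(t)$. By symmetry, take $t\ge0$. Put $u=\sigma(\mu)$, $u_0=\sigma(t)$ and $q(u)=u(1-u)\log\{u/(1-u)\}$. For $\mu\ne t$,
$$\frac{\partial_\mu D}{\partial_\mu\ell}=1+\frac{q(u)-q(u_0)}{u-u_0}.\tag{A.1}$$
We have
$$q''(u)=-2\log\frac u{1-u}+\frac{1-2u}{u(1-u)},$$
so $q$ is strictly concave on $[1/2,1]$, with $q(1)=0$.

For $u\in[1/2,1)$, the slope in (A.1) therefore exceeds its limit as $u\to1$. That limit is $-q(u_0)/(1-u_0)=-t\sigma(t)$. For $u<1/2$ the slope is positive, because $q(u)<0\le q(u_0)$.

Both $D$ and $\ell$ vanish at $\mu=t$. Cauchy's mean value theorem gives $D/\ell>1-t\sigma(t)$ for all $\mu\neq t$. By l'Hôpital's rule, this bound is approached as $\mu\to\infty$. Finally, $t\sigma(t)$ increases on $[0,\infty)$ and equals one exactly when $(t-1)e^{t-1}=e^{-1}$.

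*Part 2.* With $h=\psi_0'(0)$,
$$D(t,t+u)=u\psi_0(u)+t\{\psi_0(u)-hu\}.\tag{A.2}$$
This is affine in $t$, so it is nonnegative for all $t$ and $u$ only if $\psi_0(u)\equiv hu$. In that case $D=hu^2=2\ell$.

*Part 3.* Let $F$ be the error distribution function. Then $\psi_0=2F-1$ and $h=2f(0)$. By symmetry, take $u>0$. Since $f$ is largest at zero, $\psi_0(u)\le hu$.

The function $\log(1-\psi_0)$ is concave, with value $0$ and slope $-h$ at zero. Hence
$$1-\psi_0(u)\le e^{-hu}<(1+hu)^{-1}.$$
For $|t|\le1/h$, (A.2) gives $D\ge\{(1+hu)\psi_0(u)-hu\}/h>0$. For $t>1/h$, we have $D(t,t+u)/u\to1-th<0$ as $u\to\infty$. The case $t<-1/h$ is symmetric. ∎

### A.2 Proof of Proposition 2

Under the first condition of Assumption 3, identity (1) and the Cauchy–Schwarz inequality give
$$\gamma_0\sum_kw_k\delta_k\le L_uK_\beta\|B^*w-\beta^*\|.$$

Under the second condition, we first show that $\|\beta^*_{(k)}\|\le\|\beta^*\|$. We may assume that both vectors are nonzero. Recall the first-order condition $\mathbb E\{M_k\psi(T,M_k)\}=0$.

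- If $\psi=\psi_0(\mu-t)$, Gaussian integration by parts gives $\mathbb E\{M_k(M_k-T)\}\,\mathbb E\psi_0'(M_k-T)=0$. Thus $\mathbb EM_k^2=\mathbb EM_kT$, and the claim follows by Cauchy–Schwarz.
- If $\psi=\phi(\mu)-\phi(t)$, put $\Phi(r)=\mathbb E\{Z\phi(rZ)\}$ for standard normal $Z$. This function is strictly increasing, and $\Phi(0)=0$. The first-order condition reads $\Phi(\|\beta^*_{(k)}\|)=\operatorname{corr}(M_k,T)\,\Phi(\|\beta^*\|)$, which gives the claim.

Consequently,
$$\delta_k\le\frac{L_u}2\|\beta^*_{(k)}-\beta^*\|^2\le L_u\,\beta^{*\top}\Sigma(\beta^*-\beta^*_{(k)}).$$
Averaging over $k$ proves the first inequality of the proposition. The second follows from Lemma 1, since $\|B^*w-\beta^*\|\le2K_\beta$. ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

*Part 1.* The bound $|\psi(t,\mu)|\le L_u|\mu-t|$ justifies differentiation under the expectation. Differentiating $a\mapsto\mathcal E(a\beta^*_{(k)})$ at its minimizer $a=1$ gives $\mathbb E\{M_k\psi(T,M_k)\}=0$. Hence
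$$\mathbb ED(T,M_k)=\mathbb E\{Th(T)(T-M_k)\}=\beta^{*\top}H(\beta^*-\beta^*_{(k)}).$$
Averaging gives (1). If $T$ is safe almost surely, then $\mathbb ED(T,M_k)$ is zero for correct models and positive for wrong ones. The conclusion follows.

*Part 2.* Let $T\sim\pi$. Since $D$ is continuous, the unsafe set is the union over rational $\mu_0$ of the open sets $\{t:D(t,\mu_0)<0\}$. It does not contain $0$. So there are a number $\mu_0$ and a compact interval $I\not\ni0$ with $\pi(I)>0$ and $D(\cdot,\mu_0)<0$ on $I$.

For $a>0$, define four functions that vanish off $I$ and are given on $I$ by
$$z_1(t)=\mu_0-t,\qquad z_2(t)=-t,\qquad z_3(t)=at,\qquad z_4(t)=-at.$$
For $\eta>0$ and $\kappa\ge0$, put
$$x_{1j}=(1+\kappa)\{T+z_j(T)\},\qquad x_{2j}=(1+\kappa)\{T-\eta z_j(T)\},$$
$$A_{kj}=\mathbb E\{x_{kj}\psi(T,x_{kj})\},\qquad v_j=\big(A_{1j}+A_{2j}/\eta,\ -A_{2j}/\eta\big).$$
At $\kappa=0$, dominated convergence gives, as $\eta\to0$,
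$$v_j\to v_j^0=\big(\mathbb ED(T,T+z_j(T)),\ \mathbb E\{Th(T)z_j(T)\}\big).$$

Let $c_1=\mathbb E\{T^2h(T)1_I(T)\}>0$. The first coordinate of $v_1^0$ is negative, and $v_2^0=(c_1,-c_1)$. As $a\to0$, we have $v_3^0/a\to(0,c_1)$ and $v_4^0/a\to(0,-c_1)$.

The four vectors $v_1^0$, $v_2^0$ and $(0,\pm c_1)$ lie in no closed half-plane bounded by a line through the origin. This property survives small perturbations and positive rescaling of each vector. Choose $a$ small and then $\eta$ small. By continuity in $\kappa$, the origin is interior to the convex hull of $v_1,\dots,v_4$ for all small $\kappa\ge0$.

There are thus probabilities $q_1,\dots,q_4>0$ with $\sum_jq_jv_j=0$. Equivalently, $\sum_jq_jA_{kj}=0$ for $k=1,2$. Draw a label $j$ from $q$ independently of $T$, and set
$$X=(x_{1j},x_{2j})^\top,\qquad\beta^*=\frac{(\eta,1)^\top}{(1+\eta)(1+\kappa)} .$$
Then $\langle\beta^*,X\rangle=T$.

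On $\{T\in I\}$, labels $3$ and $4$ give nonzero multiples of the linearly independent vectors $(1\pm a,1\mp\eta a)$. So $\Sigma$ is nonsingular. Finally, $\mathbb E\{X^{(k)}\psi(T,X^{(k)})\}=0$ is the first-order condition for $\beta^*_{(k)}=e_k$. Both coordinates of $\beta^*$ are positive, so both models are wrong, and the coordinates sum to $1/(1+\kappa)$. ∎

### B.2 Proof of Theorem 2

*Step 1: nondegeneracy.* Extend $\bar w$ by giving the empty model weight $1-\bar w_1-\bar w_2$ and the full model weight zero.

We claim that the second vector in (2) is not almost surely a linear function of the first. Suppose it were. Since $\mathbb E(\varphi_0\mid X)=0$, we would have $\mathbb E(\bar w_1\varphi_1+\bar w_2\varphi_2\mid X)=0$. Coordinatewise, this says $X^{(k)}\psi(T,M_k)=0$ for $k=1,2$. Thus $M_k(T-M_k)=0$ almost surely for all three wrong models. It follows that
$$\sum_k\bar w_k(T-M_k)^2=T\sum_k\bar w_k(T-M_k)=0,$$
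which is impossible for wrong models.

Therefore $U_m=\Gamma G_m+N_m$ for a fixed matrix $\Gamma$, where $N_m$ is Gaussian, independent of $G_m$, and has nonzero covariance. The covariance of $G_m$ is nonsingular by Assumption 4. Given the $G_m$, the numerator of $\Lambda$ is Gaussian with almost surely positive variance. So $\Lambda$ is well defined and $\mathbb P(\Lambda>0)>0$.

*Step 2: local coordinates.* Parametrize the affine hull of the simplex by $\alpha=1-w_0$ and $u=\sqrt n(B^*w-\beta^*)$. The three wrong pseudo-true values are affinely independent, so
$$w=(1-\alpha)e_0+\alpha\bar w+n^{-1/2}Pu .$$
Here $P$ is a fixed linear map whose values are supported on the wrong models and sum to zero.

The simplex becomes a convex set $\mathcal C_n\subseteq[0,1]\times\mathbb R^2$. Since $\bar w$ is positive on the wrong models, $\mathcal C_n$ eventually contains any given compact subset of $(0,1]\times\mathbb R^2$.

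*Step 3: expansion.* For $m\in[J]$, let $(G_{n,m},U_{n,m})$ be $\sqrt n$ times the average of (2) over fold $m$. These vectors converge jointly to independent Gaussian vectors $(G'_m,U'_m)$, with $J$ times the covariance of (2). A bar with subscript $-m$ denotes the mean over the other folds.

A convex M-estimator is asymptotically linear, with the usual influence function, if its gradient is locally square integrable and its population Hessian is positive definite (Niemiro, 1992). These conditions hold here. Uniformly for bounded $(\alpha,u)$,
$$\sqrt nH^{1/2}(\hat B^{[-m]}w-\beta^*)=\bar G_{n,-m}-\alpha\bar U_{n,-m}+H^{1/2}u+o_p(1).$$
Since $L''$ is bounded and continuous, Taylor's formula gives, uniformly for bounded $v$,
$$2J\sum_{i\in\mathcal I_m}\big\{L(Y_i,T_i+n^{-1/2}\langle v,X_i\rangle)-L(Y_i,T_i)\big\}=\|H^{1/2}v-G_{n,m}\|_2^2-\|G_{n,m}\|_2^2+o_p(1).$$

Up to a term free of $w$, the function $2J\,CV$ is thus a convex function $Q_n(\alpha,u)$. It converges in distribution, for the locally uniform topology, to
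$$Q(\alpha,u)=\sum_{m=1}^J\|\bar G'_{-m}-G'_m-\alpha\bar U'_{-m}+H^{1/2}u\|_2^2 .$$
Let a tilde denote centering over the $J$ folds. Then
$$\min_uQ(\alpha,u)=(J-1)^{-2}\sum_m\|J\tilde G'_m-\alpha\tilde U'_m\|_2^2 .$$
So $Q$ is almost surely strictly convex, and its global minimizer has
$$\alpha=\Lambda':=J\,\frac{\sum_m\langle\tilde G'_m,\tilde U'_m\rangle}{\sum_m\|\tilde U'_m\|_2^2}.$$
An orthogonal change of coordinates across folds shows that $\Lambda'$ has the law of $\Lambda$.

*Step 4: minimizers.* We use the convexity argument of Hjort and Pollard (1993). By Skorokhod's representation, assume that $Q_n\to Q$ locally uniformly almost surely. Let $z^*$ be the unique minimizer of $Q$ over $[0,1]\times\mathbb R^2$. Its first coordinate is $(\Lambda'\vee0)\wedge1$.

Choose $z_n\in\mathcal C_n$ tending to $z^*$. Suppose that minimizers $\hat z_n$ of $Q_n$ over $\mathcal C_n$ stay farther than $\epsilon$ from $z^*$ along a subsequence. The segments from $z_n$ to $\hat z_n$ cross the $\epsilon$-sphere about $z^*$ at points where $Q_n\le Q_n(z_n)$. A limit of these points contradicts uniqueness. Hence $\hat z_n\to z^*$, which proves part 1.

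Suppose that $\Lambda'>1$ and that $\hat\alpha<1$ infinitely often. Those $\hat z_n$ are eventually interior to $\mathcal C_n$, so they minimize $Q_n$ globally. Then $z^*$ minimizes $Q$ globally, a contradiction. Part 2 follows from Fatou's lemma.

*Step 5: part 3.* Let $\beta^*=(1,1)^\top$. Let $X$ equal $(\zeta,s)^\top$ or $(s,\zeta)^\top$ with equal probability, where independently $\zeta=\pm1$ with probabilities $\sigma(\pm3)$. The common one-variable slope $b$ solves
$$\mathbb E\big[\zeta\{\sigma(b\zeta)-\sigma(s+\zeta)\}\big]+s\,\mathbb E\{\sigma(bs)-\sigma(s+\zeta)\}=0 .$$
The left side increases in $b$. For fixed $b>0$ it tends to $\sigma(b)-\sigma(3)$ as $s\to\infty$. Thus $b\to3$, and the interior condition holds for large $s$.

For $k=1,2$, the denominator of $\varphi_k$ tends to $\sigma'(3)/2$. The second moment of its numerator is at most $1/2+O(s^2e^{-s})$. So $\mathbb E\|\varphi_k\|_2^2$ stays bounded, whereas $H=O(s^2e^{-s})$.

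It follows that $\mathbb E\|G_m-U_m\|_2^2\to0$. By the information identity, $G_m$ is standard normal. Hence $\Lambda\to J\ge2$ in probability as $s\to\infty$. ∎

### B.3 Proof of Corollary 1

In a fixed design the fold estimators are consistent. By the uniform law of large numbers on compact sets,
$$n^{-1}\Big\{CV(w)-\sum_iL(Y_i,T_i)\Big\}\to\mathcal E(B^*w)$$
uniformly on the simplex, in probability.

If $T$ is safe almost surely, Theorem 1 shows that the limit is minimized exactly on the face spanned by the correct models. Hence $\hat\alpha\to0$. If unsafe values have positive probability, apply Theorem 2 to the design of Theorem 1 with $\kappa>0$. The logistic statement follows from Proposition 1. ∎

### B.4 Proof of Theorem 3

The truncation below follows the restricted strong convexity argument of Negahban et al. (2012). We rescale each candidate by its distance from the truth.

Fix $m$ and condition on the data outside fold $m$. Assume that they satisfy the bound in $\mathcal B_\tau$ for this $m$. Put
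$$a_k=\|\beta^*_{(k)}-\beta^*\|+\tau,\qquad v_k=(\hat\beta^{[-m]}_{(k)}-\beta^*)/a_k ,$$
so that $\|v_k\|\le1$. Let $k_0$ be a correct model, $\mathbb P_m$ the average over fold $m$, and $f_v$ the function in Lemma 1. Each of the following holds with conditional probability at least $1-e^{-x}$:
$$\max_k|\mathbb P_mL'(Y,T)\langle v_k,X\rangle|\le C\lambda,\qquad\mathbb P_m\langle v_{k_0},X\rangle^2\le C,$$
$$\sup_{v\in\operatorname{conv}\{v_k\}}|\mathbb P_mf_v-\mathbb Ef_v|\le C\lambda .$$

The first two follow from Bernstein's inequality for sub-exponential variables (Vershynin, 2018), using $\mathbb E\{L'(Y,T)\mid X\}=0$.

For the third, note that $z\mapsto z^2\wedge1$ is 2-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum by a multiple of an expected maximum of $K$ sub-gaussian averages. This is at most $C\sqrt{\log(2K)/n}$. The bounded differences inequality completes the bound, since $0\le f_v\le1$.

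For $w\in\mathcal W^K$, put $a(w)=\sum_kw_ka_k\le2K_\beta+1$. Then
$$u:=\hat B^{[-m]}w-\beta^*=a(w)v\qquad\text{for some }v\in\operatorname{conv}\{v_k\}.$$
Assumption 4 and convexity give
$$L(y,t+z)-L(y,t)\ge L'(y,t)z+c(z^2\wedge1)1\{|t|\le\bar t\}.$$
By Lemma 1, simultaneously for all $w$,
$$\begin{aligned}\mathbb P_m\{L(Y,T+\langle u,X\rangle)-L(Y,T)\}&\ge-C\lambda a(w)+c\{a(w)^2\wedge1\}(c\|v\|^2-C\lambda)\\&\ge c\|u\|^2-C\lambda a(w).\end{aligned}$$
At $w=e_{k_0}$ the left side is at most $C(\lambda\tau+\tau^2)$, because $L''\le L_u$.

Sum over the folds and use $CV(\hat w)\le CV(e_{k_0})$. We have $\|u\|^2\ge\|B^*w-\beta^*\|^2/2-\tau^2$, and Lemma 1 gives $a_k\le C\sqrt{\delta_k}+\tau$. With the stated probability, therefore,
$$\|B^*\hat w-\beta^*\|^2\le C\Big(\lambda\sum_k\hat w_k\sqrt{\delta_k}+\lambda^2+\tau^2\Big).$$

Let $S=\sum_k\hat w_k\delta_k$. The sum on the right is at most $\sqrt S$, and also at most $S/\sqrt\delta$. Proposition 2 now yields
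$$S^2\le C\big\{\lambda\,(\sqrt S\wedge S/\sqrt\delta)+\lambda^2+\tau^2\big\}.$$
Since $\lambda\le1$ and $\delta\le C$, we obtain $S\le C(\tau+\lambda^{2/3})$ and $S\le C(\tau+\lambda/\sqrt\delta)$. Finally, $\hat\alpha\le S/\delta$. ∎

### B.5 Proof of Theorem 4

We identify each variable with its vector of $n$ observations and use the notation of Lemma 2. All bounds below hold uniformly in $k$ and $m$, with probability tending to one.

*Design I.* Put $\lambda=\sqrt{\log K/n}$ and take $c_0\le1$. Then $\lambda\ll\theta\le\sqrt{c_0}\,\lambda^{1/3}$.

By Bernstein's inequality, all foldwise second moments of $(V,\varepsilon,Z_k)$ are within $C\lambda$ of their expectations. The fitted slopes therefore satisfy
$$\hat b_0^{[-m]}=1+O(\lambda),\qquad\hat b_k^{[-m]}=\hat b_0^{[-m]}+O(\theta^2).$$
On each fold, $r=\varepsilon+O(\lambda)V$. Also $\Delta_k=\theta Z_k+R_k$, where on each fold $R_k$ is a combination of $V$ and $Z_k$ with coefficients $O(\theta^2)$. Hence
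$$\|R_k\|_n\le C\theta^2,\qquad|\langle r,R_k\rangle_n|\le C\theta^2\lambda,$$
and
$$|\langle r,\Delta_k\rangle_n|\le C\theta\lambda,\qquad\|\Delta_k\|_n\ge\theta/2 .\tag{B.1}$$
Since $\lambda\ll\theta$, (B.1) gives $\|r-\Delta_k\|_n>\|r\|_n$. This is the claim about single models.

The vector $r$ is independent of all the $Z_k$, and $\|r\|_n\to1$. Write
$$Z_k=\zeta_k\,r/\|r\|_2+Z_k^\perp,\qquad Z_k^\perp\perp r .$$
Given $r$, the $\zeta_k$ are independent standard normal and independent of the $Z_k^\perp$.

Let $\mathcal S=\{k:\zeta_k\ge\sqrt{(\log K)/2}\}$. Its size is binomial with mean at least $cK^{3/4}/\sqrt{\log K}$, so
$$|\mathcal S|\ge K^{2/3}\ge n^{1/3}\ge\lambda^{-2/3}.$$
Let $v$ be the mean of the $\Delta_k$ over $\mathcal S$. Given $r$ and $\mathcal S$, the mean of the $Z_k^\perp$ has squared $\|\cdot\|_n$-norm distributed as $\chi^2_{n-1}/(n|\mathcal S|)$. Also $\max_k|\zeta_k|\le C\sqrt{\log K}$. Thus
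$$\langle r,v\rangle_n\ge\theta\lambda/2,\qquad\|v\|_n\le C\theta(\lambda+|\mathcal S|^{-1/2}+\theta)\le C\theta\lambda^{1/3}.$$

So $\langle r,v\rangle_n^2/\|v\|_n^2\ge c\lambda^{4/3}$, whereas $\max_k\langle r,\Delta_k\rangle_n\le C\sqrt{c_0}\,\lambda^{4/3}$. These constants do not depend on $c_0$. Lemma 2 applies once $c_0$ is small.

*Design II.* Put $\theta=s^{-1/2}$ and $\lambda=\sqrt{\log n/n}$, so that $s\lambda\to0$. Let $V_{-k}$ collect the $V_j$ with $j\ne k$.

For $x\in\{V_k,V_k+Z_k\}$, the training fit of $Y$ on $(V_{-k},x)$ is
$$\hat a^\top V_{-k}+\hat b_x(x-\hat d_x^\top V_{-k}),$$
where $\hat a$ and $\hat d_x$ come from regressing $Y$ and $x$ on $V_{-k}$. The population slope $b_x$ is $\theta$ for $x=V_k$, and $\theta/2$ for $x=V_k+Z_k$.

These are Gaussian regressions with $s\ll n$, and $x$ is independent of $V_{-k}$. Normal and chi-square tail bounds give
$$|\hat b_x-b_x|\le C\lambda,\qquad\|\hat d_x\|_2\le C\sqrt{s/n},\qquad\|\hat\beta^{[-m]}_{(0)}-\beta^*\|\le C\sqrt{s/n}.$$
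The term $\hat a^\top V_{-k}$ cancels in $\Delta_k$. Hence
$$\Delta_k=\tfrac\theta2(Z_k-V_k)+R_k ,$$
where, on each fold, $R_k$ is a linear form of norm at most $C\lambda$ determined by the other folds.

Conditioning on those folds and applying Bernstein's inequality gives $\|r\|_n\to1$ and
$$\|R_k\|_n\le C\lambda,\qquad|\langle r,R_k\rangle_n|\le C\lambda\sqrt{s/n},\qquad|\langle r,V_k\rangle_n|+|\langle r,Z_k\rangle_n|\le C\lambda .$$
Since $\sqrt{s/n}\le\theta$ and $\lambda\ll\theta$, (B.1) holds again. It gives the claim about single models.

Let $\mathcal S=\{k:\langle r,Z_k\rangle_n>0\}$ and $v=\sum_{k\in\mathcal S}\Delta_k$. The product $\langle r,v\rangle_n$ has three parts.

- Given $r$, the $\langle r,Z_k\rangle_n$ are independent $N(0,\|r\|_n^2/n)$. Hence $\theta\sum_{k\in\mathcal S}\langle r,Z_k\rangle_n\ge c\sqrt{s/n}$.
- As a function of $(\varepsilon,V_1,\dots,V_s)$, the vector $r$ is unchanged when any $V_k$ changes sign. Given $\mathcal S$ and their absolute values, the $\langle r,V_k\rangle_n$ thus have independent symmetric signs. Hence $\theta\sum_{k\in\mathcal S}\langle r,V_k\rangle_n=O_p(\lambda)=o_p(\sqrt{s/n})$.
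- The remainders contribute at most $Cs\lambda\sqrt{s/n}=o(\sqrt{s/n})$.

Therefore $\langle r,v\rangle_n\ge c\sqrt{s/n}$. The $n\times s$ Gaussian matrix with columns $Z_k-V_k$ has operator norm at most $C\sqrt n$, so
$$\|v\|_n\le C\theta\sqrt s+Cs\lambda\le C.$$
The condition of Lemma 2 holds if $s/n\gg\theta\lambda$. This is the assumption $s^3\gg n\log n$. ∎

## C Auxiliary Lemmas

**Lemma 1.** *Under Assumptions 1 and 2, there is a constant $\bar t$ such that*
$$f_v=(\langle v,X\rangle^2\wedge1)\,1\{|T|\le\bar t\}$$
*satisfies $\mathbb Ef_v\ge c\|v\|^2$ for $\|v\|\le1$. Also $f_{av}\ge(a^2\wedge1)f_v$ for all real $a$. For $\|b-\beta^*\|\le2K_\beta$,*
$$c\|b-\beta^*\|^2\le\mathcal E(b)\le\tfrac{L_u}2\|b-\beta^*\|^2 .$$

**Lemma 2.** *For squared loss, let $F_0,\dots,F_K\in\mathbb R^n$ be the cross-validated predictions of the candidates. Put $r=Y-F_0$, $\Delta_k=F_k-F_0$ and $\langle a,b\rangle_n=a^\top b/n$, with norm $\|\cdot\|_n$. Suppose that a nonnegative combination $v$ of the $\Delta_k$ satisfies*
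$$\langle r,v\rangle_n>0\qquad\text{and}\qquad\frac{\langle r,v\rangle_n^2}{\|v\|_n^2}>2\max_k\langle r,\Delta_k\rangle_n .$$
*Then every minimizer of $CV$ has $\hat w_0=0$.*

## D Proofs of the Lemmas

### D.1 Proof of Lemma 1

By the Paley–Zygmund inequality and Assumption 2,
$$\mathbb P(\langle v,X\rangle^2\ge\|v\|^2/4)\ge2c_1$$
for some $c_1>0$ depending only on $K_x$. With $\bar t=K_\beta/\sqrt{c_1}$, Chebyshev's inequality gives $\mathbb P(|T|>\bar t)\le c_1$. Thus $\mathbb Ef_v\ge c_1\|v\|^2/4$ for $\|v\|\le1$.

The inequality for $f_{av}$ follows from $(a^2z^2)\wedge1\ge(a^2\wedge1)(z^2\wedge1)$.

By Assumption 1, compactness and convexity, $\ell(t,t+z)\ge c(z^2\wedge1)$ for $|t|\le\bar t$. Hence
$$\mathcal E(b)\ge c\,\mathbb Ef_{b-\beta^*}\ge c(\|b-\beta^*\|^2\wedge1),$$
which gives the lower bound. The upper bound follows from $\partial_\mu\psi\le L_u$. ∎

### D.2 Proof of Lemma 2

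The vector $(\hat w_1,\dots,\hat w_K)$ minimizes
$$Q(a)=\Big\|r-\sum_ka_k\Delta_k\Big\|_n^2-\|r\|_n^2$$
over $\{a\ge0,\ \sum_ka_k\le1\}$. The hypothesis implies $\max_k\langle r,\Delta_k\rangle_n>0$, so $Q\ge-2\max_k\langle r,\Delta_k\rangle_n$ on this set.

If $\hat w_0>0$, the sum constraint is inactive. By convexity, the same point then minimizes $Q$ over all $a\ge0$. But a positive multiple of $v$ attains the value $-\langle r,v\rangle_n^2/\|v\|_n^2$, which is strictly smaller. This is a contradiction. ∎

## References

Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. *Journal of the American Statistical Association*, 109, 254–265.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Gu, D., Liu, Q. and Zhang, X. (2025). Model averaging under flexible loss functions. arXiv:2501.09924.

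Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75, 1175–1189.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics*, 167, 38–46.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Javeed, A., Kouri, D. P., Portone, T. and White, R. (2026). Duality and error for predictively oriented inference. arXiv:2608.10592.

Leamer, E. E. (1978). *Specification Searches*. Wiley.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics*, 17, 1009–1052.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27, 538–557.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, 20, 1514–1533.

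Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. *Journal of the Royal Statistical Society, Series B*, 72, 71–91.

Satopää, V. A. and Ungar, L. H. (2015). Combining and extremizing real-valued forecasts. arXiv:1506.06405.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88, 486–494.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Yu, D., Zhang, X. and Liang, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

Yu, D., Li, W. and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Zhang, X. and Liu, C.-A. (2019). Inference after model averaging in linear regression models. *Econometric Theory*, 35, 816–841.

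Zhang, X. and Liu, C.-A. (2023). Model averaging prediction by K-fold cross-validation. *Journal of Econometrics*, 235, 280–301.
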